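\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\veps}{\varepsilon}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\conv}{conv}

\title[Prior-free attacks]{The price of a prior-free attack in adversarial multiclass classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Adversarial learning, Multiclass classification, Generalized barycenter problem, Least favorable distributions, Projective planes}

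\begin{document}

\begin{abstract}
Garc\'ia Trillos, Jacobs and Kim obtained optimal attacks on a $K$-class problem from a generalized barycenter, and observed that these attacks change with the class weights. For two classes, the Huber--Strassen theorem gives one attack of a given radius that is optimal for all weights. We determine how close one attack can come in general. There is always an attack whose classification power is within a factor $\sqrt K-\frac12+o(1)$ of the optimum for all weights at once. Euclidean data sets built from projective planes show that, for infinitely many $K$, this is best possible up to the additive $o(1)$. On these data sets an adversary who knows the weights forces accuracy $O(K^{-1/2})$, while any fixed attack leaves accuracy $1-O(K^{-1/2})$. The optimal factor is exactly $3/2$ for three classes. In $\R^d$, with any norm and arbitrarily many classes, it is exactly $2^d$.
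\end{abstract}

\maketitle

\section{Introduction}

In this paper we ask how strongly the optimal attack in adversarial multiclass classification depends on the proportions of the classes. Let $P_1,\dots,P_K$ be the distributions of $K$ classes on a feature space $\X$, and let $w_1,\dots,w_K$ be their weights, or priors. An adversary replaces each $P_i$ by a distribution $\nu_i$ at a transport cost $C(P_i,\nu_i)$. Garc\'ia Trillos, Jacobs and Kim \cite{GJK} proved that the best robust accuracy, which they call the classification power, is the value of the generalized barycenter problem
\begin{equation}\label{eq:bary}
B_w^*=\min_{\lambda,\nu_1,\dots,\nu_K}\Big\{\lambda(\X)+\sum_{i=1}^K w_iC(P_i,\nu_i)\ :\ \lambda\ge w_i\nu_i\text{ for all }i\Big\}.
\end{equation}
A minimizer $\nu$ is an optimal attack. It certifies a lower bound on the risk of every classifier, and it is proposed in \cite[Section 6]{GJK} as a source of adversarial training examples.

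One would like to compute $\nu$ once and reuse it when the class proportions shift, or when only some classes are retained. For two classes and perturbations of radius $\veps$ this costs nothing. The theorem of Huber and Strassen \cite{HS} provides a least favorable pair, that is, an attack that solves \eqref{eq:bary} for every $w$. For three classes, the three-point example in \cite[Section 5.2]{GJK} has optimal attacks that change with $w$. This leads to the quantity
\begin{equation}\label{eq:price}
\alpha(P,c):=\inf_\nu\ \sup_{w}\ \frac{B_w(\nu)}{B_w^*},
\end{equation}
where $c$ is the cost underlying $C$, and $B_w(\nu)$ is the value in \eqref{eq:bary} with $\nu$ held fixed. We call it the \emph{price of a prior-free attack}. The adversary in \eqref{eq:price} knows every $P_i$, sees the labels, and has the usual budget. Only $w$ is withheld.

Our main result is that the price never exceeds $\sqrt K-\frac12+o(1)$, and that for infinitely many $K$ there are Euclidean data sets whose price exceeds $\sqrt K-\frac12$. The upper bound extends to all bounded nonnegative reward functions and to arbitrary compact convex uncertainty sets. It is therefore an approximate Huber--Strassen theorem for $K$ hypotheses. The lower bound uses only the $0$-$1$ loss. We also find the exact worst price for three classes and in every finite-dimensional normed space.

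The link between adversarial classification and optimal transport was first developed for two classes \cite{BCM,PJ}, where Frank and Niles-Weed \cite{FN} showed that one attack is optimal for a large family of surrogate losses. The multiclass works \cite{GJK,Dai,GJKW,GG} optimize the attack for a fixed prior and a fixed loss. In robust statistics it is known that the binary theory of least favorable distributions does not carry over to several hypotheses; see \cite[Section VI]{FZP}. We know of no earlier sharp estimate of this failure.

The closest quantitative result is combinatorial. For point masses and perturbations of radius $\veps$, problem \eqref{eq:price} is a fractional version of universal set cover, whose worst ratio has order $\sqrt K$ by Jia, Lin, Noubir, Rajaraman and Sundaram \cite{Jia}. Our results treat arbitrary distributions, costs and rewards, identify both the leading constant and the second-order term, and realize the extremal behavior with Euclidean balls.

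\subsection{Outline of paper}
Section \ref{sec:prelim} fixes notation and states the results. Section \ref{sec:mix} explains how to combine attacks that are optimal for different problems, and estimates the loss incurred. Section \ref{sec:proof} proves the main theorem. Section \ref{sec:examples} treats few classes and fixed dimension, and Section \ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Let $(\X,d)$ be a Polish space, let $[K]=\{1,\dots,K\}$, and let $P=(P_1,\dots,P_K)$ be Borel probability measures on $\X$. We write $\|\lambda\|$ for the mass of a positive measure, and $\vee,\wedge$ for the maximum and minimum of measures. We work with the symmetric costs allowed in \cite{GJK}.

\begin{assumption}\label{ass}
The cost $c:\X\times\X\to[0,\infty]$ is symmetric, lower semicontinuous, and zero on the diagonal. For bounded $E\subset\X$ and $M<\infty$, the set $\{x':c(x,x')\le M\text{ for some }x\in E\}$ is precompact.
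\end{assumption}

Let $C$ be the optimal transport cost for $c$. The function $C(P_i,\cdot)$ is convex and weakly lower semicontinuous. Its sublevel sets are tight, by Markov's inequality and Assumption \ref{ass}, and so they are weakly compact.

An \emph{attack} is a tuple $\nu=(\nu_1,\dots,\nu_K)$ of probability measures with $C(P_i,\nu_i)<\infty$ for all $i$. For $w\in\R_+^K\setminus\{0\}$ put
\[
B_w(\nu):=\Big\|\bigvee_{i}w_i\nu_i\Big\|+\sum_i w_iC(P_i,\nu_i),\qquad B_w^*:=\min_\nu B_w(\nu)\ \ge\ \max_i w_i .
\]
The minimum is attained by compactness and lower semicontinuity; take $\nu_i=P_i$ when $w_i=0$. Both quantities are homogeneous in $w$, so we do not require the weights to sum to one.

\begin{example}
The \emph{ball cost} $c_\veps(x,x')$ is $0$ if $d(x,x')\le\veps$ and $\infty$ otherwise. It satisfies Assumption \ref{ass} when closed balls are compact. Attacks are then the tuples with $W_\infty(P_i,\nu_i)\le\veps$, and $B_w(\nu)$ is the Bayes accuracy on the attacked data. We write $R_w(\nu)=\sum_i\|w_i\nu_i\|-\|\bigvee_iw_i\nu_i\|$ for the Bayes risk, and $R_w^*$ for its maximum over attacks.
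\end{example}

A general decision problem is described by a bounded set $G\subset\R_+^K$ containing a nonzero vector. Each $g\in G$ is an action, and $g_i$ is its reward on class $i$ multiplied by the weight of that class. The Bayes reward of a tuple $\nu$ of finite positive measures is
\[
V_G(\nu):=\int\psi_G\Big(\frac{d\nu_1}{d\rho},\dots,\frac{d\nu_K}{d\rho}\Big)d\rho,\qquad \psi_G(v):=\sup_{g\in G}\langle g,v\rangle ,
\]
where $\rho$ is any dominating measure. Both $\psi_G$ and $V_G$ are monotone, positively homogeneous and subadditive. The functional $V_G$ is weakly lower semicontinuous, since it is the supremum of the rewards of continuous randomized rules that use finitely many actions. The choice $G=\{w_1e_1,\dots,w_Ke_K\}$ gives $V_G(\nu)=\|\bigvee_iw_i\nu_i\|$.

\subsection{Main results}

\begin{theorem}\label{thm:main}
There are constants $\Lambda_K\le\sqrt K$, satisfying $\Lambda_K\le\sqrt K-\frac12+O(K^{-1/12})$, for which the following hold.
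\begin{enumerate}
\item[(i)] For every $P$ and every cost satisfying Assumption \ref{ass}, there is an attack $\nu$ with $B_w(\nu)\le\Lambda_KB_w^*$ for all $w$.
\item[(ii)] Let $\mathcal U=\mathcal U_1\times\dots\times\mathcal U_K$ be a product of nonempty, convex, weakly compact sets of probability measures, such as the set of attacks for a ball cost. There is $\nu\in\mathcal U$ with $V_G(\nu)\le\Lambda_K\min_{\mathcal U}V_G$ for all $G$.
\item[(iii)] Let $q$ be a prime power and $K=q^2+q+1$. There are finitely supported $P_1,\dots,P_K$ in a Euclidean space, a ball cost, and probability vectors $w^1,\dots,w^K$ such that $B^*_{w^j}=\frac1{q+1}$ for all $j$, while every attack satisfies
\[
\frac1K\sum_{j=1}^KB_{w^j}(\nu)\ \ge\ 1-\frac{q}{(q+1)^2}.
\]
For these data $\alpha(P,c_\veps)=q+\frac1{q+1}>\sqrt K-\frac12$.
\end{enumerate}
\end{theorem}

Let $\alpha_K$ be the supremum of $\alpha(P,c_\veps)$ over all $K$-class problems with a ball cost. Theorem \ref{thm:main} gives
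\[
\alpha_K=\sqrt K-\tfrac12+O(K^{-1/12})\qquad\text{for }K=q^2+q+1,\ q\text{ a prime power}.
\]
Adding a class cannot lower the price, and the ratio of consecutive primes tends to one. Hence $\alpha_K=(1+o(1))\sqrt K$ along all integers. In the following cases the constants are exact.

\begin{theorem}\label{thm:exact}
Consider ball costs.
\begin{enumerate}
\item[(i)] $\alpha_3=3/2$.
\item[(ii)] For $K\ge2$ there is always an attack with $R_w(\nu)\ge R_w^*/(K-1)$ for all $w$. The constant $K-1$ cannot be reduced.
\item[(iii)] For every norm on $\R^d$, the supremum of $\alpha(P,c_\veps)$ over all $K$ and $P$ is $2^d$. More generally, let $b\ge1$, and allow the attack in \eqref{eq:price} radius $b\veps$ while $B_w^*$ is computed at radius $\veps$. Then the supremum is $(1+1/b)^d$.
\end{enumerate}
\end{theorem}

\section{Mixing optimal attacks}\label{sec:mix}

The constant in Theorem \ref{thm:main} is
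\begin{equation}\label{eq:Lambda}
\Lambda_K:=\sup\iint\max_{i\in[K]}u_i(s)u_i(t)\,dm(s)\,dm(t),
\end{equation}
where $(\Omega,m)$ ranges over probability spaces and $u_1,\dots,u_K$ over nonnegative functions with $\int u_i^2\,dm\le1$. It arises because the adversary may mix a given list of attacks with different coefficients for different classes.

\subsection{Mixing over weights and over rewards}

\begin{proposition}\label{prop:weights}
For $s\in[n]$, let $w^s$ be a weight vector and $\nu^s$ an attack with $B_{w^s}(\nu^s)=1$. For every probability vector $p$ on $[n]$ there are $\nu_i\in\conv\{\nu_i^1,\dots,\nu_i^n\}$ such that $\sum_sp_sB_{w^s}(\nu)\le\Lambda_K$.
\end{proposition}

\begin{proof}
We may assume that all $p_s>0$. Let $\sigma_i=\sum_sp_s(w_i^s)^2$. A class with $\sigma_i=0$ has weight zero in every problem, so we set $\nu_i=\nu_i^1$ and ignore it. For the other classes define
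\[
u_i(s)=\frac{w_i^s}{\sqrt{\sigma_i}},\qquad \nu_i=\sum_tp_tu_i(t)^2\nu_i^t,\qquad M(s,t)=\max_iu_i(s)u_i(t).
\]
Let $\lambda_t=\bigvee_iw_i^t\nu_i^t$. The identity $w_i^su_i(t)^2=u_i(s)u_i(t)w_i^t$ and the convexity of $C(P_i,\cdot)$ give
\[
w_i^s\nu_i\le\sum_tp_tM(s,t)\lambda_t,\qquad
w_i^sC(P_i,\nu_i)\le\sum_tp_tM(s,t)\,w_i^tC(P_i,\nu_i^t).
\]
The first upper bound does not depend on $i$. Therefore
\[
B_{w^s}(\nu)\le\sum_tp_tM(s,t)B_{w^t}(\nu^t)=\sum_tp_tM(s,t).
\]
Average over $s$ and apply \eqref{eq:Lambda} with $m=p$.
\end{proof}

A general decision problem has no weight vector to play the role of $w^s$. The densities of its attack supply a substitute.

\begin{proposition}\label{prop:rewards}
For $s\in[n]$, let $G_s$ be a decision problem and $\nu^s$ a tuple of probability measures with $V_{G_s}(\nu^s)=1$. For every probability vector $p$ on $[n]$ there are $\nu_i\in\conv\{\nu_i^1,\dots,\nu_i^n\}$ such that $\sum_sp_sV_{G_s}(\nu)\le\Lambda_K$.
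\end{proposition}

\begin{proof}
Again assume that all $p_s>0$. Write $\psi_s=\psi_{G_s}$, and let $\lambda_s=\psi_s(d\nu^s/d\rho)\,\rho$, which is a probability measure. The function $\psi_s$ depends only on the coordinates in $I_s=\{i:\psi_s(e_i)>0\}$.

For $i\in I_s$, monotonicity gives $\psi_s(e_i)\nu_i^s\le\lambda_s$. So $h_i^s=d\nu_i^s/d\lambda_s$ exists and is bounded, and we set $a_i^s=1/\int(h_i^s)^2d\lambda_s$. For $i\notin I_s$ set $h_i^s=0$ and $a_i^s=0$. Let $\phi_i(s,y)=a_i^sh_i^s(y)$. Then
\[
\psi_s(h^s)=1\quad\lambda_s\text{-a.e.},\qquad \int\phi_i(s,y)h_i^s(y)\,d\lambda_s(y)=1\quad\text{for }i\in I_s .
\]
By Jensen's inequality, and then monotonicity and homogeneity, every $v\in\R_+^K$ satisfies
\begin{equation}\label{eq:domination}
\psi_s(v)\le\int\psi_s\Big(\big(v_i\phi_i(s,y)h_i^s(y)\big)_{i}\Big)d\lambda_s(y)\le\int\max_iv_i\phi_i(s,y)\,d\lambda_s(y).
\end{equation}

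Give $\Omega=[n]\times\X$ the probability measure $m=\sum_sp_s\,\delta_s\otimes\lambda_s$, and let
\[
\sigma_i=\sum_sp_sa_i^s=\int\phi_i^2\,dm .
\]
A class with $\sigma_i=0$ belongs to no $I_s$ and is ignored as before. For the others define
\[
\nu_i=\sum_t\frac{p_ta_i^t}{\sigma_i}\,\nu_i^t=\sum_tp_t\,\frac{\phi_i(t,\cdot)}{\sigma_i}\,\lambda_t .
\]
Subadditivity gives $V_{G_s}(\nu)\le\int\psi_s\big((\phi_i(\omega')/\sigma_i)_i\big)\,dm(\omega')$. Inserting \eqref{eq:domination} and averaging over $s$, we obtain
\[
\sum_sp_sV_{G_s}(\nu)\le\iint\max_i\frac{\phi_i(\omega)\phi_i(\omega')}{\sigma_i}\,dm(\omega)\,dm(\omega')\le\Lambda_K .\qedhere
\]
\end{proof}

\subsection{The mixing constant}

The constant $\Lambda_K$ is a continuous analogue of the largest sum of spectral radii of $K$ graphs that decompose a complete graph. The bound $\sqrt K$ below is the Cauchy--Schwarz estimate familiar from such Nordhaus--Gaddum problems. See \cite{Nik} for two parts, and \cite{FKSSW,CT} for degree parameters and many parts, where finite planes also give the lower bounds. To match our example we need the next term as well.

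\begin{lemma}\label{lem:Lambda}
We have $\Lambda_K\le\sqrt K$ and $\Lambda_K\le\sqrt K-\frac12+O(K^{-1/12})$.
\end{lemma}

\begin{proof}
In this proof $\|\cdot\|$ denotes $L^2$ norms. Increasing the $u_i$ if necessary, assume that $\|u_i\|=1$. Let $k=\sqrt K$, and write the integral in \eqref{eq:Lambda} as $k-\Delta$. Let $A_i\subset\Omega^2$ be the set on which $i$ is the first index attaining the maximum, and let $E_i=u_i\otimes u_i-k\one_{A_i}$. Since the $A_i$ partition $\Omega^2$,
\begin{equation}\label{eq:defect}
\sum_i\|E_i\|^2=K-2k(k-\Delta)+k^2=2k\Delta .
\end{equation}
Thus $\Delta\ge0$, which is the first claim. For the second we may assume that $\Delta\le\frac12$, so that $\sum_i\|E_i\|^2\le k$, and that $\eta:=k^{-1/6}\le\frac12$.

\textbf{Step 1: restriction to sets with small overlap.}
Let $r=(\sum_iu_i^2)^{1/2}$ and
\[
T_i=\{u_i^2\ge(1-\eta)k\}\cap\{r\le(1+\eta)k\}.
\]
Each point lies in at most $M=(1+\eta)^2k/(1-\eta)$ of the sets $T_i$. We claim that
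\begin{equation}\label{eq:lost}
\ell:=\sum_i\int_{\Omega\setminus T_i}u_i^2\,dm\le5k^{5/3}.
\end{equation}
Let $W_i=\{u_i^2<(1-\eta)k\}$. On $W_i\times W_i$ we have $|E_i|\ge\eta\,u_i\otimes u_i$, both on and off $A_i$. Hence $\eta\int_{W_i}u_i^2\le\|E_i\|$, and the Cauchy--Schwarz inequality gives $\sum_i\int_{W_i}u_i^2\le k^{3/2}/\eta=k^{5/3}$.

Next fix $s$. In $L^2(\Omega;\R^K)$ the functions $(u_i(s)u_i(\cdot))_i$ and $(k\one_{A_i}(s,\cdot))_i$ have norms $r(s)$ and $k$. So $\int(r-k)^2\le\sum_i\|E_i\|^2\le k$. On the set $\{r>(1+\eta)k\}$ we have $r-k\ge\eta r/2$. The integral of $r^2$ over this set is therefore at most $4k/\eta^2=4k^{4/3}$. This proves \eqref{eq:lost}.

\textbf{Step 2: comparison of trace and rank.}
Define
\[
N=\sum_i(u_i\one_{T_i})\otimes(u_i\one_{T_i}),\quad E=\sum_iE_i\one_{T_i\times T_i},\quad D=\bigcup_i\big(A_i\setminus(T_i\times T_i)\big).
\]
Then $N-k=E-k\one_D$. At each point at most $M$ summands of $E$ are nonzero, so $\|E\|^2\le2Mk\Delta$ by \eqref{eq:defect}. The triangle inequality in $L^2(\Omega^2;\R^K)$ gives
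\[
\|k\one_D\|\le\Big(\sum_i\big\|(u_i\otimes u_i)\one_{(T_i\times T_i)^c}\big\|^2\Big)^{1/2}+\sqrt k\le\sqrt{2\ell}+\sqrt k=O(k^{5/6}).
\]
On the other hand, $N-k$ is the kernel of a self-adjoint operator of rank at most $K+1$ and trace $K-\ell-k$. Its Hilbert--Schmidt norm satisfies
\[
\|N-k\|\ge\frac{K-\ell-k}{\sqrt{K+1}}=k-O(k^{2/3}).
\]
It follows that $\sqrt{2Mk\Delta}\ge k-O(k^{5/6})$. Since $M=k(1+O(k^{-1/6}))$, we conclude that $\Delta\ge\frac12-O(k^{-1/6})$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Theorem \ref{thm:main}: upper bound}

Take finitely many weight vectors $w^1,\dots,w^n$, scaled so that $B_{w^s}^*=1$, and optimal attacks $\nu^s$. On the compact convex set $\mathcal C=\prod_i\conv\{\nu_i^1,\dots,\nu_i^n\}$, each $B_{w^s}$ is finite, convex and lower semicontinuous. Sion's minimax theorem and Proposition \ref{prop:weights} give
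\[
\min_{\nu\in\mathcal C}\max_sB_{w^s}(\nu)=\sup_p\min_{\nu\in\mathcal C}\sum_sp_sB_{w^s}(\nu)\le\Lambda_K .
\]
Thus any finitely many of the closed conditions $B_w(\nu)\le\Lambda_KB_w^*$ can be met together. The conditions for $w=e_1,\dots,e_K$ read $C(P_i,\nu_i)\le\Lambda_K-1$, and they define a compact set of attacks. By the finite intersection property, some attack meets all the conditions. This proves (i).

For (ii), scale each $G$ so that $\min_{\mathcal U}V_G=1$. This is possible because $V_G\ge\max_i\psi_G(e_i)>0$ on $\mathcal U$. Now repeat the argument with Proposition \ref{prop:rewards} and the compact set $\mathcal U$, which contains $\mathcal C$ because it is a product of convex sets. The estimates on $\Lambda_K$ are Lemma \ref{lem:Lambda}. \qed

\subsection{Theorem \ref{thm:main}: lower bound}

Identify the $K=q^2+q+1$ classes with the points of a projective plane of order $q$. There are $K$ lines, each line has $q+1$ points, and each point lies on $q+1$ lines. Two points lie on exactly one line, and two lines share exactly one point. Such a plane exists for every prime power $q$. We also allow $q=1$, where the plane is a triangle.

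\begin{lemma}\label{lem:count}
Consider the cost $c_\veps$, and suppose that:
\begin{enumerate}
\item[(a)] for each line $L$ there is a probability measure $\lambda_L$ with $W_\infty(P_i,\lambda_L)\le\veps$ for all $i\in L$;
\item[(b)] for each $y\in\X$, the set $I(y)=\{i:d(y,\spt P_i)\le\veps\}$ is contained in a line.
\end{enumerate}
Then $B^*_{\one_L}=1$ for every line, and every attack satisfies $\frac1K\sum_LB_{\one_L}(\nu)\ge\frac K{q+1}$. Moreover, $\alpha(P,c_\veps)=\frac K{q+1}$.
\end{lemma}

\begin{proof}
Moving all classes of $L$ to $\lambda_L$ shows that $B^*_{\one_L}=1$. Given an attack, let $\rho=\sum_i\nu_i$ and $h_i=d\nu_i/d\rho$. By (b), for $\rho$-almost every $y$ the vector $h(y)$ is supported on some line $L_0$. Every other line meets $L_0$ once, and each point of $L_0$ lies on $q$ other lines. Hence
\[
\sum_L\max_{i\in L}h_i(y)=\max_ih_i(y)+q\sum_ih_i(y)\ge\Big(q+\frac1{q+1}\Big)\sum_ih_i(y).
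\]
Integrating against $\rho$ proves the inequality, since $q+\frac1{q+1}=\frac K{q+1}$. In particular $\alpha\ge\frac K{q+1}$. Conversely, the attack $\nu_i=\frac1{q+1}\sum_{L\ni i}\lambda_L$ has $B_w(\nu)\le\frac K{q+1}\max_iw_i\le\frac K{q+1}B_w^*$ for all $w$.
\end{proof}

It remains to achieve (a) and (b) with Euclidean balls. Here $q+1$ collinear classes must be able to merge completely, although no ball may meet three noncollinear classes. We do this by giving each class many points. They form the fibers of the $\mathbb Z/2$-homology cover of the incidence graph, placed in a Hamming cube. The same covers were used in \cite{AGS} to embed graphs of large girth coarsely in Hilbert space.

\begin{lemma}\label{lem:cover}
There are finitely supported $P_1,\dots,P_K$ in the Euclidean space $\R^{K(q+1)}$ that satisfy \textup{(a)} and \textup{(b)} with $\veps=\sqrt{q/(q+1)}$.
\end{lemma}

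\begin{proof}
Let $H$ be the bipartite graph whose vertices are the points and the lines, with edge set $\mathcal E=\{(i,L):i\in L\}$. It is connected. Identify subsets of $\mathcal E$ with vectors in $\{0,1\}^{\mathcal E}\subset\R^{\mathcal E}$, and write $\oplus$ for symmetric difference. Let $\partial x$ be the set of vertices of odd degree in the edge set $x$, so that $\partial(x\oplus x')=\partial x\oplus\partial x'$. Fix a vertex $o$, and for each vertex $v$ put
\[
S_v=\big\{x\in\{0,1\}^{\mathcal E}:\ \partial x=\{o\}\oplus\{v\}\big\}.
\]
This set contains any path from $o$ to $v$, so it is nonempty. Let $P_i$ be uniform on $S_i$.

To check (a), fix a line $L$. For $x\in S_L$ and $i\in L$, let $x^i$ be $x$ with the coordinate $(i,L)$ flipped. The map $x\mapsto x^i$ is a bijection from $S_L$ to $S_i$. The $q+1$ vectors $x^i-x$ are orthonormal, so each $x^i$ is at distance $\sqrt{1-1/(q+1)}=\veps$ from the centroid of $\{x^j:j\in L\}$. Take $\lambda_L$ to be the law of this centroid for uniform $x\in S_L$.

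To check (b), fix $y$, and for each $i\in I(y)$ choose $x_i\in S_i$ within $\veps$ of $y$. For $i\ne j$ we have $|x_i-x_j|\le2\veps<2$. So $x_i\oplus x_j$ has at most three edges. Its odd vertices are exactly $i$ and $j$, so it contains a path from $i$ to $j$. This path has even length, and hence length two. A third edge would change the set of odd vertices. Therefore
\[
x_i\oplus x_j=\{(i,L_{ij}),(j,L_{ij})\},
\]
where $L_{ij}$ is the line through $i$ and $j$. If $l$ is a third element of $I(y)$, then $(x_i\oplus x_j)\oplus(x_i\oplus x_l)=x_j\oplus x_l$ has only two edges. The two paths must then share an edge, which forces $L_{il}=L_{ij}$. Thus $I(y)\subset L_{ij}$.
\end{proof}

The two lemmas prove part (iii), with the probability vectors $\one_L/(q+1)$. Indeed, $K/(q+1)^2=1-q/(q+1)^2$, and $(q+\frac12+\frac1{q+1})^2>K$. \qed

\begin{remark}
The example is stable. Condition (b) used only the strict inequality $2\veps<2$, so both conditions survive if all $P_i$ and $\lambda_L$ are convolved with one narrow smooth bump. They also survive, with a slightly larger $\veps$, under a linear embedding of distortion close to one. By Dvoretzky's theorem, the example exists in every normed space of sufficiently large dimension, including $\ell^\infty$ spaces. Zero weights are not essential either, since $B_w(\nu)$ is Lipschitz in $w$ uniformly in $\nu$.
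\end{remark}

\subsection{Lists of attacks}

One might instead precompute several attacks and choose among them once $w$ is known. To achieve any fixed factor, the list must in general be exponentially long in the number of classes.

\begin{corollary}
Let $q\ge3$ be a prime power and $n\ge1$. There is a Euclidean data set with $n(q^2+q+1)$ classes that has the following property. For any list of fewer than $e^{n/8}$ attacks, there is $w$ such that $B_w(\nu)>\frac{q+1}2B_w^*$ for every $\nu$ on the list.
\end{corollary}

\begin{proof}
Place $n$ copies of the data in Lemma \ref{lem:cover} far apart, with disjoint sets of labels. Choose a uniform line independently in each copy, and let $w$ be the indicator of their union. Then $B_w^*=n$. For a fixed attack, $B_w(\nu)$ is a sum of $n$ independent variables in $[0,q+1]$. By Lemma \ref{lem:count}, each has mean greater than $q\ge\frac34(q+1)$. Hoeffding's inequality bounds the probability that $B_w(\nu)\le n(q+1)/2$ by $e^{-n/8}$. A union bound finishes the proof.
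\end{proof}

\section{Examples with exact constants}\label{sec:examples}

This section proves Theorem \ref{thm:exact}. The cost is $c_\veps$ throughout.

\subsection{The binary case}

We use the following consequence of \cite[Theorem 4.1]{HS}. For any two classes $i,j$, there are measures $\nu_i^{ij},\nu_j^{ij}$ within $W_\infty$ distance $\veps$ of $P_i,P_j$, respectively, such that
\begin{equation}\label{eq:HS}
\|w_i\nu_i^{ij}\vee w_j\nu_j^{ij}\|\le\|w_i\nu_i\vee w_j\nu_j\|\qquad\text{for all }w\text{ and all attacks }\nu .
\end{equation}
That theorem applies because the $W_\infty$ ball around $P_i$ consists of the probability measures dominated by the $2$-alternating capacity $A\mapsto P_i(A^\veps)$, where $A^\veps$ is the union of the closed $\veps$-balls centered in $A$; see \cite{PJ}. In particular $\alpha_2=1$.

Let $\nu^{ij}$ be the $K$-tuple with these two entries and zeros elsewhere. Then
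\[
\bar\nu=\frac1{K-1}\sum_{i<j}\nu^{ij}
\]
is an attack, in which each class imitates a uniformly chosen partner.

\subsection{Three classes, and the risk}

By subadditivity and \eqref{eq:HS}, applied to an attack that is optimal for $w$,
\[
B_w(\bar\nu)\le\frac1{K-1}\sum_{i<j}\|w_i\nu_i^{ij}\vee w_j\nu_j^{ij}\|\le\frac K2B_w^* .
\]
Hence $\alpha_3\le3/2$. For the reverse inequality, take three point masses whose $\veps$-balls meet pairwise but have no common point. This is Case 4 of \cite[Section 5.2]{GJK}. Lemma \ref{lem:count} with $q=1$ shows that its price is $3/2$. This proves (i), and shows that the example is extremal among all three-class problems with a ball cost.

For (ii), note that $R_w$ is homogeneous and superadditive on tuples of measures. Also, $\sum_ia_i-\max_ia_i\le\sum_{i<j}\min(a_i,a_j)$ for all $a\in\R_+^K$. Together with \eqref{eq:HS}, these facts give, for every attack $\nu$,
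\[
(K-1)R_w(\bar\nu)\ge\sum_{i<j}\|w_i\nu_i^{ij}\wedge w_j\nu_j^{ij}\|\ge\sum_{i<j}\|w_i\nu_i\wedge w_j\nu_j\|\ge R_w(\nu).
\]
For sharpness, let $P_i=\delta_{e_i}$ in Euclidean $\R^K$, with $\veps=1/\sqrt2$. Any two of the balls meet, but no three do. Every attack therefore has $\sum_{i<j}\|\nu_i\wedge\nu_j\|\le K/2$. For some $w=e_i+e_j$ it follows that $R_w(\nu)\le1/(K-1)$, whereas $R_w^*=1$. \qed

\subsection{Fixed dimension}

We prove (iii). By scaling, take $\veps=1$. Let $\BB$ be the unit ball of the norm, let $|\cdot|$ denote volume, and let $U_r$ be the uniform distribution on $r\BB$.

\textbf{Upper bound.}
We show that adding uniform noise suffices. If $x-x'\in\BB$, comparison of densities gives $\delta_x*U_b\le(1+1/b)^d\,\delta_{x'}*U_{b+1}$. Given $w$, let $(\lambda,\nu)$ solve \eqref{eq:bary}. Integrating along a coupling of $P_i$ and $\nu_i$ of cost zero yields
\[
w_i\,P_i*U_b\le(1+1/b)^d\,w_i\,\nu_i*U_{b+1}\le(1+1/b)^d\,\lambda*U_{b+1}.
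\]
So the radius-$b$ attack $(P_i*U_b)_i$ leaves accuracy at most $(1+1/b)^dB_w^*$, for every $w$.

\textbf{Lower bound.}
We average with the Brunn--Minkowski inequality, as was done for deterministic rounding schemes in \cite{VDPRV}. Fix $\delta\in(0,1)$ and put $T=1/\delta$. Let $x_1,\dots,x_K$ be a maximal $\delta$-separated subset of $T\BB$, so that $K\le(1+2/\delta^2)^d$. Partition $T\BB$ into Borel sets $Q_i\subset x_i+\delta\BB$, and let $P_i$ be the point mass at $x_i$.

For $a\in(T+1)\BB$, let $w^a$ be the indicator of $\{i:a\in x_i+\BB\}$. Whenever $w^a\ne0$ we have $B^*_{w^a}=1$. Let $\nu$ be any attack of radius $b$. Put $\rho=\sum_i\nu_i$, $h_i=d\nu_i/d\rho$, and $J(y,t)=\{i:h_i(y)>t\}$. The layer cake formula gives
\begin{equation}\label{eq:layer}
\int_{(T+1)\BB}\Big\|\bigvee_iw_i^a\nu_i\Big\|\,da=\int\!\!\int_0^\infty\Big|\bigcup_{i\in J(y,t)}(x_i+\BB)\Big|\,dt\,d\rho(y).
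\end{equation}
Let $Q=\bigcup_{i\in J(y,t)}Q_i$. For almost every $y$ we have $Q\subset y+(b+\delta)\BB$, so $|\BB|^{1/d}\ge|Q|^{1/d}/(b+\delta)$. The union in \eqref{eq:layer} contains $Q+(1-\delta)\BB$. If $Q$ is nonempty, the Brunn--Minkowski inequality bounds its volume from below by
\[
\big(|Q|^{1/d}+(1-\delta)|\BB|^{1/d}\big)^d\ge\Big(\frac{b+1}{b+\delta}\Big)^d|Q| .
\]
Finally, $\iint|Q|\,dt\,d\rho=\sum_i|Q_i|\int h_i\,d\rho=T^d|\BB|$. Dividing \eqref{eq:layer} by $(T+1)^d|\BB|$, we find $a$ with
\[
\Big\|\bigvee_iw_i^a\nu_i\Big\|\ge\Big(\frac{b+1}{(b+\delta)(1+\delta)}\Big)^d .
\]
Letting $\delta\to0$ completes the proof. \qed

\section{Conclusions and future directions}\label{sec:concl}

The optimal attacks of \cite{GJK} can be replaced by a single attack for all class weights at the price of a factor $\sqrt K-\frac12+o(1)$, and for infinitely many $K$ no smaller price suffices. An attack optimized for one prior may therefore certify almost no risk under another, even when the true adversarial risk is close to one.

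Two questions remain open. First, we have not determined $\alpha_K$ exactly for any $K\ge4$. Is $\alpha_K=q+\frac1{q+1}$ whenever $K=q^2+q+1$ and a plane of order $q$ exists? Our results give this for $q=1$, and up to an error tending to zero for large $q$. Second, the upper bound holds for every cost in Assumption \ref{ass}, but our examples use the ball cost. The worst price for the quadratic Euclidean cost may be much smaller.

\end{document}
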